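# Approximation Algorithms for Budget-Constrained Auctions with Large Stocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a budget-constrained auction, a seller distributes stocks of several items among bidders, each of whom pays the smaller of his budget and the total of his winning bids. Garg, Kumar and Pandit gave a factor-1.62 approximation for the maximum revenue, and the best published factor is slightly below 4/3. We give a randomized factor-1.15 approximation for auctions with large stocks. It suffices that the stock of each item be at least a large absolute constant times the ratio of the largest to the smallest budget among its bidders. Bids and quantity limits are arbitrary. These auctions remain APX-hard, and the configuration LP has integrality gap above 1.2 on them. For unit stocks, we also obtain factor 1.19 when every bidder has an identical rival, and factor $1+O(\log k/k)$ when he has $k-1$ of them. We do not improve the factor for unrestricted instances.

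**Keywords:** budgeted allocation, multi-unit auctions, approximation algorithm, submodularity.

## 1 Introduction

A seller of advertising space or computing time holds many units of each item, and his customers limit their total spending. One unit may be a trifle to one customer and use up most of the budget of another. Choosing the winners is then a hard packing problem, even when no item is rare.

Garg, Kumar and Pandit [8] formulated this as the *Budget Constrained Auction Problem (BCAP)* and gave a factor-1.62 approximation. Later work mostly treats unit stocks, under the name *maximum budgeted allocation*. Andelman and Mansour [2] lowered the factor to $e/(e-1)$, Azar et al. [3] to $3/2$, and Srinivasan [16] and Chakrabarty and Goel [6] to $4/3$. The last two papers also show that the factor tends to 1 when all bids are small compared with the budgets.

Kalaitzis [10] reached $4/3-c$, for a small $c>0$, by rounding the *configuration LP*, in which each bidder receives a distribution over bundles. This built on work of Kalaitzis et al. [11], who also showed that the integrality gap of that LP is at least $(1+\sqrt2)/2\approx1.207$. Factors below $16/15$ are NP-hard to achieve [6], as are factors below $243/227$ under the Unique Games Conjecture [18].

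In this paper we show that large stocks permit a factor better than the integrality gap of the configuration LP. With $N$ bidders and $M$ items, BCAP is the problem

$$\max\ \sum_{i=1}^N \min\Big\{D_i,\ \sum_{j=1}^M b_{ij}x_{ij}\Big\}$$

subject to

$$\sum_{i=1}^N x_{ij}\le Q_j,\qquad x_{ij}\in\{0,1,\dots,q_{ij}\}.$$

Here $D_i$ is a budget, $Q_j$ a stock, $b_{ij}$ a bid per unit and $q_{ij}$ a quantity limit. All numbers are written in binary. Without loss of generality $b_{ij}\le D_i$ and $q_{ij}\le Q_j$. Bidder $i$ *bids on* $j$ if $b_{ij}q_{ij}>0$. He can then use at most $n_{ij}=\min\{q_{ij},\lceil D_i/b_{ij}\rceil\}$ units of it. Let $\Delta_j$ be the ratio of the largest to the smallest budget among the bidders on $j$.

We call an instance *$K$-stocked* if every item $j$ satisfies at least one of the following:

- (a) $Q_j\ge K\Delta_j$;
- (b) $Q_j\ge Kn_{ij}$ for every bidder $i$ on $j$;
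- (c) $b_{ij}\le D_i/K$ for every bidder $i$ on $j$.

Condition (a) does not restrict the bids. With equal budgets it asks only for $K$ units of the item.

Our main result (Theorem 2) is that for every $\epsilon>0$ there is a constant $K$ such that, on $K$-stocked instances, expected revenue $(0.8696-\epsilon)OPT$ can be obtained in polynomial time. This gives factor 1.15. The constant is large: $K=(1/\epsilon)^{O(1/\epsilon)}$, or $K=O(\epsilon^{-3})$ if every item satisfies (b) or (c).

Our algorithm lets each bidder draw a random bundle for his larger bids, and then sells to the leftover budgets by a linear program. The value of this program is submodular in the leftover budgets. We analyse it with the Poisson process of Calinescu et al. [4], run for more than unit time as in Feldman, Naor and Schwartz [7]. The additional idea is to open each level of each budget at its own time. We charge the delay to the revenue from the larger bids.

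The separate treatment of linear and submodular terms has a precedent in [17]. Our search for the distributions is a form of the round-or-cut method of [5], and we use randomized rounding [13] in the standard way.

### 1.1 Paper Outline

Section 2 describes the algorithm. Section 3 shows how to find the distributions from which the bidders draw, and Section 4 bounds the revenue. Appendix A shows that hardness and the integrality gap persist on $K$-stocked instances. Appendix B treats identical bidders.

## 2 Our Algorithm

Put $\lambda=0.1304$, and fix $\eta$ such that $1/\eta$ is an integer and $\eta\le 1/14$. An instance is *separated* if its bids are labelled *fine* or *coarse* so that

- (S1) every fine bid has $b_{ij}\le\eta^2D_i$;
- (S2) every coarse bid has $n_{ij}\le\eta^3Q_j$;
- (S3) every coarse bid has $\tau_j\le\eta b_{ij}$, where $\tau_j$ is the largest fine bid on $j$, or 0 if there is none.

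**Lemma 1.** *Let $K=2\eta^{-1/\eta-4}$. By deleting bids from a $K$-stocked instance we can construct $1/\eta$ separated instances, one of which has optimum at least $(1-\eta)OPT$. If every item satisfies (b) or (c), then $K=\eta^{-3}$ suffices.*

*Proof.* If an item satisfies (b), label all its bids coarse. Otherwise, if it satisfies (c), label them all fine.

For any other item $j$, let $d_j$ be the smallest budget among its bidders. In instance number $l\in\{1,\dots,1/\eta\}$, delete the bids on $j$ that lie in $(\eta^{l+2}d_j,\ \eta^{l+1}d_j]$. Label the lower bids fine and the higher bids coarse. Properties (S1) and (S3) are immediate. For a coarse bid, (a) gives
$$n_{ij}\le 2D_i/b_{ij}\le 2\Delta_j\eta^{-1/\eta-1}\le\eta^3Q_j .$$

Take an optimal solution $x$, and spread each bidder's payment over his bids, putting at most $b_{ij}x_{ij}$ on each. The sets of bids deleted for different $l$ are disjoint, so one of them carries at most $\eta\,OPT$. ∎

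Until the proof of Theorem 2 we work with a separated instance, and $OPT$ denotes its optimum. Let
$$V=\max_i\min\Big\{D_i,\sum_j b_{ij}q_{ij}\Big\},\qquad u=\frac{\eta V}{NM}.$$
Then $V\le OPT$, and every bid is at most $V$. We may assume $V>0$.

A *pattern* for bidder $i$ is a vector $(k_1,\dots,k_M)$ of nonnegative integers, supported on his coarse bids, with $k_ju\le b_{ij}q_{ij}$ and $u\sum_jk_j\le D_i$. The pattern

- *requests* $r_{ij}=\lceil k_ju/b_{ij}\rceil\le n_{ij}$ units for each coarse bid $(i,j)$, and no other units;
- *spends* $\ell_i=u\sum_jk_j\le V$;
- leaves the *residual budget* $c_i=D_i-\ell_i$.

Patterns are the paths from $(0,0)$ to a sink in an acyclic network of polynomial size. Its other nodes are the integer pairs $(j,h)$ with $1\le j\le M$ and $0\le hu\le\min\{D_i,V\}$. There is an arc from $(j-1,h)$ to $(j,h+k_j)$ for each permitted $k_j$, and an arc from each $(M,h)$ to the sink. A unit flow defines a random pattern, by a walk that leaves each node in proportion to the flow.

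A *plan* $p$ consists of one unit flow for each bidder, such that
$$z_j(p):=\sum_i E[r_{ij}]\le Q_j\quad\text{for all } j.$$
The plans form a polytope $P\subseteq[0,1]^m$, where $m$ is the total number of arcs. The quantities $z_j(p)$ and $\Lambda(p):=\sum_iE[\ell_i]$ are linear in $p$, as is the distribution of each $c_i$.

For $c\in\prod_i[0,D_i]$, the *fine market* is the linear program
$$G(c)=\max\Big\{\sum_i\min\Big\{c_i,\sum_jb_{ij}y_{ij}\Big\}\ :\ 0\le y_{ij}\le q_{ij},\ \sum_iy_{ij}\le Q_j\Big\},$$
in which $y$ is supported on the fine bids. The *value* of a plan is
$$val(p)=\Lambda(p)+E[G(c)]-\sum_j\tau_jz_j(p),$$
where the bidders draw their patterns independently. The last term pays for the units that the coarse bids take away from the fine market.

**Theorem 1.** *For a separated instance, a random plan $p$ with $E[val(p)]\ge(1-\lambda-5\eta)OPT$ can be found in time polynomial in the input size and $1/\eta$.*

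We prove this in Section 3. The algorithm for a separated instance is given in Figure 1.

```
algorithm large_stock_auction
begin
s1: find a plan p by Theorem 1
s2: every bidder independently draws a pattern from p;
    let c be the vector of residual budgets
s3: every bidder independently withdraws all his requests
    with probability η (c is left unchanged)
s4: for each item j, grant the remaining requests if they total
    at most Q_j, and grant none otherwise;
    let Z_j be the number of units granted
s5: take an optimal y for G(c) with Σ_j b_ij y_ij ≤ c_i for all i
s6: for each item j, decrease the y_ij by at most Z_j in total,
    so that they sum to at most Q_j − Z_j
s7: for each item j, draw an independent uniform ξ_j in [0,1), and give i
    ⌊ξ_j + y_1j + ... + y_ij⌋ − ⌊ξ_j + y_1j + ... + y_(i−1)j⌋ more units
end
```

**Fig. 1.** The algorithm for a separated instance

## 3 Obtaining Good Plans

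We do not maximize $val$ directly. Instead we define a family of affine functions on $P$, all of which are large at one fixed plan. We then show that the value of any plan is at least a suitable average of these functions at that plan.

### 3.1 The Fine Market

Write $\vee$ and $\wedge$ for coordinatewise maximum and minimum, and $e_i$ for the $i$th unit vector. For $R\in\prod_i[0,D_i]$ and $a\in[0,D_i]$, let
$$\delta_i(R,a)=G(R\vee ae_i)-G(R),\qquad U_R(c)=G(R)+\sum_i\delta_i(R,c_i).$$
The definition of $G$ shows that it is nondecreasing and that $G(0)=0$. It also shows that $\delta_i(R,a)$ lies in $[0,V]$ and is 1-Lipschitz in $a$.

**Lemma 2.** *$G(c)\le U_R(c)$ for all $R$ and $c$.*

*Proof.* We have $\min\{c_i,w\}=\min_{\alpha\in[0,1]}(\alpha c_i+(1-\alpha)w)$. By the minimax theorem,
$$G(c)=\min_{\alpha\in[0,1]^N}\big(\alpha\cdot c+H(\alpha)\big),$$
where $H(\alpha)$ is the maximum of $\sum_{i,j}(1-\alpha_i)b_{ij}y_{ij}$ over feasible $y$. Selling each item in order of decreasing coefficient gives
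$$H(\alpha)=\sum_j\int_0^\infty\min\Big\{Q_j,\sum_{i\in A_{j,v}(\alpha)}q_{ij}\Big\}\,dv,$$
where $A_{j,v}(\alpha)$ is the set of bidders with a fine bid on $j$ and $(1-\alpha_i)b_{ij}>v$.

The integrand is a submodular function of this set. The map $A_{j,v}$ takes $\wedge$ to union and $\vee$ to intersection. Hence
$$H(\alpha\wedge\alpha')+H(\alpha\vee\alpha')\le H(\alpha)+H(\alpha').$$

Let $\alpha,\alpha'$ be minimizers for $c,c'$. The rearrangement inequality, applied in each coordinate, gives
$$(\alpha\wedge\alpha')\cdot(c\vee c')+(\alpha\vee\alpha')\cdot(c\wedge c')\le\alpha\cdot c+\alpha'\cdot c'.$$
Adding the two inequalities, we get $G(c\vee c')+G(c\wedge c')\le G(c)+G(c')$.

Now raise $R$ to $R\vee c$ one coordinate at a time. By the last inequality, step $i$ increases $G$ by at most $\delta_i(R,c_i)$. Thus $G(c)\le G(R\vee c)\le U_R(c)$. ∎

### 3.2 Affine Estimates

For a fixed *reference vector* $R$, define
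$$\varphi_R(p)=(1-\lambda)\big(\Lambda(p)+E[U_R(c)]\big)-\sum_j\tau_jz_j(p),$$
where $c$ is drawn from $p$. Each term of $U_R$ depends on at most one $c_i$, so $\varphi_R$ is affine in $p$. Its coefficients can be computed by linear programming.

An arc into a sink has coefficient $(1-\lambda)(\ell_i+\delta_i(R,c_i))\in[0,2V]$. Any other arc has coefficient $-\tau_jr_{ij}$. By (S3), this has absolute value at most $\eta(k_ju+b_{ij})\le2V$. Therefore
$$\|\nabla\varphi_R\|^2\le4mV^2.\tag{1}$$

**Lemma 3.** *There is a plan $p^*$ such that $\varphi_R(p^*)\ge(1-\lambda-3\eta)OPT$ for every $R$.*

*Proof.* Let $x$ be an optimal solution that sells as few units as possible. Since $b_{ij}\le D_i$, the winning bids of each bidder total at most twice his payment.

Let $C_i$ and $F_i$ be the totals of the coarse and the fine winning bids of bidder $i$. On his coarse bids, choose numbers $a_{ij}\in[0,b_{ij}x_{ij}]$ with sum $a_i=\min\{D_i,C_i\}$. Give him the single pattern $k_j=\lfloor a_{ij}/u\rfloor$. Then $r_{ij}\le x_{ij}$, so these patterns form a plan $p^*$.

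We have $a_i-Mu\le\ell_i\le a_i$, and hence $c_i\ge D_i-a_i$. Using the fine part of $x$ in the fine market gives
$$\Lambda(p^*)+G(c)\ge\sum_i\big(a_i+\min\{D_i-a_i,F_i\}\big)-NMu=OPT-\eta V .$$
By (S3), $\sum_j\tau_jz_j(p^*)\le\eta\sum_iC_i\le2\eta\,OPT$. The claim now follows from Lemma 2. ∎

### 3.3 Random Reference Vectors

Let $\gamma(x)=(1-x)^{1/x}$ on $[0,1]$, with $\gamma(0)=1/e$. Since $\ln\gamma(x)=-\sum_{n\ge1}x^{n-1}/n$, the function $\gamma$ is decreasing. Our choice of $\lambda$ is explained by the inequality
$$x\gamma(x)\le\lambda\qquad(0\le x\le1).\tag{2}$$

To check it, note that $f(x)=\ln x+\ln\gamma(x)$ is concave, with
$$f'(x)=-\frac1{1-x}-\frac{\ln(1-x)}{x^2}.$$
We have $f(0.6)<-2.0379$, $\ 0<f'(0.6)<0.046$ and $f'(0.61)<0$. So the maximum of $f$ is attained in $[0.6,0.61]$, and it is below $-2.0374<\ln\lambda$.

Given a plan $p$, let $\pi_i(h)=\Pr[c_i>h]$ for $0\le h<D_i$. We run a process over times $s\in[\lambda,1]$. Level $h$ of bidder $i$ is *open* at time $s$ if $\gamma(\pi_i(h))\le s$. Since $\pi_i$ is a nonincreasing, right-continuous step function, the open levels form an interval $[0,\theta_i(s))$, possibly empty.

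Start with $R(\lambda)=0$. Each bidder has an independent Poisson clock of intensity $1/s$. When the clock of $i$ rings at time $s$, draw a fresh copy $c_i'$ of $c_i$, and replace $R_i$ by
$$\max\{R_i,\ \min\{c_i',\theta_i(s)\}\}.$$
The procedure *reference*$(p)$ returns $R(s)$ for an independent uniform $s\in[\lambda,1]$.

**Lemma 4.** *If $R$ is returned by reference$(p)$, then $E[\varphi_R(p)]\le val(p)$.*

*Proof.* Let $c$ be drawn from $p$, independently of the process, and put $g(s)=E[G(R(s))]$.

Fix $i$ and $h$, and write $x=\pi_i(h)$. Level $h$ is open from time $s_0=\max\{\lambda,\gamma(x)\}$ onwards. From then on, rings that put $R_i$ above $h$ occur with intensity $x/s$. Therefore
$$\Pr[R_i(1)\le h]=s_0^{\,x}\ge\gamma(x)^x=1-x=\Pr[c_i\le h].$$
So $c_i$ stochastically dominates $R_i(1)$. Both vectors have independent coordinates and $G$ is nondecreasing, whence
$$E[G(c)]\ge g(1).\tag{3}$$

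The process has finitely many states, and $g$ is continuous. For all but finitely many $s$,
$$s\,g'(s)=\sum_iE\big[\delta_i(R(s),\min\{c_i,\theta_i(s)\})\big].$$
By the Lipschitz property of $\delta_i$,
$$s\,g'(s)\ge\sum_iE[\delta_i(R(s),c_i)]-\sum_iE[(c_i-\theta_i(s))^+].$$
Adding $g(s)$ to both sides gives
$$(s\,g(s))'\ge E[U_{R(s)}(c)]-\sum_i\int_{\theta_i(s)}^{D_i}\pi_i(h)\,dh .$$

Integrate this over $[\lambda,1]$. We have $g(\lambda)=0$, and level $h$ stays closed for time $(\gamma(\pi_i(h))-\lambda)^+$. Thus
$$g(1)\ge(1-\lambda)E[U_R(c)]-\sum_i\int_0^{D_i}\pi_i(h)\big(\gamma(\pi_i(h))-\lambda\big)^+dh .$$

By (2), the integrand is at most $\lambda(1-\pi_i(h))$. Moreover,
$$\int_0^{D_i}(1-\pi_i(h))\,dh=D_i-E[c_i]=E[\ell_i].$$
Together with (3), this yields
$$E[G(c)]\ge(1-\lambda)E[U_R(c)]-\lambda\Lambda(p).$$
Adding $\Lambda(p)-\sum_j\tau_jz_j(p)$ to both sides proves the lemma. ∎

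### 3.4 Searching for a Plan

We use the standard regret bound for following the regularized leader [14]. Let $P\subseteq[0,1]^m$ be a polytope, let $\sigma>0$, and let $\varphi_1,\dots,\varphi_n$ be any affine functions. Suppose that $p^t$ maximizes
$$\sum_{t'<t}\varphi_{t'}(p)-\frac\sigma2\|p\|^2$$
over $P$. Then for every $p^*\in P$,
$$\sum_{t=1}^n\big(\varphi_t(p^*)-\varphi_t(p^t)\big)\le\frac{\sigma m}2+\frac1\sigma\sum_{t=1}^n\|\nabla\varphi_t\|^2.\tag{4}$$

*Proof of Theorem 1.* Take $n=8m^2/\eta^2$ and $\sigma=n\eta V/m$. In round $t$, compute $p^t$ as above, draw $R^t$ from *reference*$(p^t)$, and set $\varphi_t=\varphi_{R^t}$. Return $p^t$ for a uniformly random $t$.

By (1), the right side of (4) is at most $n\eta V$. So in every run, Lemma 3 gives
$$\frac1n\sum_t\varphi_t(p^t)\ge(1-\lambda-4\eta)OPT .$$
By Lemma 4, $E[\varphi_t(p^t)\mid p^t]\le val(p^t)$. Hence the returned plan has expected value at least $(1-\lambda-4\eta)OPT$.

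Each coordinate $R^t_i$ is 0 or the residual budget of a pattern. The coefficients of $\varphi_t$ therefore have polynomial length, independently of earlier rounds. Each $p^t$ solves a convex quadratic program, which takes polynomial time [12].

Finally, polynomial precision suffices to simulate *reference* within total variation distance $\eta/(2N)$. Since $0\le U_R\le2NV$, this costs at most a further $\eta V$. ∎

## 4 Correctness and Performance

The output of Figure 1 is feasible. Step **s7** gives bidder $i$ either $\lfloor y_{ij}\rfloor$ or $\lceil y_{ij}\rceil$ units, with mean $y_{ij}$. It sells $\lfloor\xi_j+\sum_iy_{ij}\rfloor\le Q_j-Z_j$ units of item $j$ in all. No bid is both fine and coarse, so the quantity limits also hold.

Fix the plan $p$. Let $\ell_i'$ be the sum of $k_ju$ over the granted requests of bidder $i$. With $y$ as it stands after step **s6**, put
$$w_i=\ell_i'+\sum_jb_{ij}y_{ij}.$$
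Then $w_i\le\ell_i+c_i=D_i$.

**Lemma 5.** $E[\sum_iw_i]\ge val(p)-6\eta\,OPT$.

*Proof.* Condition on the pattern of bidder $i$ and on his not withdrawing. The other remaining requests for item $j$ are independent, and by (S2) each is at most $\eta^3Q_j$. Their sum has mean at most $(1-\eta)Q_j$ and variance at most $\eta^3Q_j^2$.

The request of $i$ is refused only if this sum exceeds $(1-\eta^3)Q_j$. By Chebyshev's inequality, this has probability at most $\eta^3/(\eta-\eta^3)^2\le2\eta$. Therefore
$$E\Big[\sum_i\ell_i'\Big]\ge(1-3\eta)\Lambda(p).$$
The granted requests alone form a feasible solution with revenue at least $\sum_i\ell_i'$. It follows that $\Lambda(p)\le2\,OPT$.

After step **s5** we have $\sum_{i,j}b_{ij}y_{ij}=G(c)$. Step **s6** decreases this sum by at most $\sum_j\tau_jZ_j$, and $E[Z_j]\le z_j(p)$. Hence $E[\sum_iw_i]\ge val(p)-3\eta\Lambda(p)$, which proves the lemma. ∎

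**Lemma 6.** *Given the outcome of steps* **s1**–**s6**, *the expected payment of bidder $i$ is at least $(1-2\eta)w_i$.*

*Proof.* Let $X$ be $\ell_i'$ plus the total of the bids that $i$ wins in step **s7**. He pays at least $\min\{D_i,X\}$. The items are rounded independently, so by (S1),
$$E[X]=w_i,\qquad Var[X]\le\sum_jb_{ij}^2y_{ij}\le\eta^2D_iw_i .$$
Since $w_i\le D_i$,
$$(1+\eta)\min\{D_i,X\}\ge X-(X-w_i-\eta D_i)^+\ge X-\frac{(X-w_i)^2}{4\eta D_i}.$$
So the expected payment is at least $w_i(1-\eta/4)/(1+\eta)\ge(1-2\eta)w_i$. ∎

**Theorem 2.** *For every $\epsilon\in(0,1/2)$ there is a constant $K=(1/\epsilon)^{O(1/\epsilon)}$ with the following property. On $K$-stocked instances of BCAP, a randomized algorithm obtains expected revenue at least $(0.8696-\epsilon)OPT$, in time polynomial in the input size and $1/\epsilon$. If every item satisfies (b) or (c), then $K=O(\epsilon^{-3})$ suffices. In particular, for some absolute constant $K$, there is a randomized factor-1.15 approximation for $K$-stocked instances.*

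*Proof.* Let $1/\eta=\lceil14/\epsilon\rceil$. Run Figure 1 on each instance given by Lemma 1, and keep the best solution. By Lemma 1, Theorem 1 and Lemmas 5 and 6, the expected revenue is at least
$$(1-\eta)(1-2\eta)(1-\lambda-11\eta)\,OPT\ge(1-\lambda-14\eta)\,OPT,$$
where $OPT$ is now the optimum of the original instance. The last statement holds because $0.8696>1/1.15$. ∎

## A Hardness with Large Stocks

**Theorem 3.** *For every fixed positive integer $K$, BCAP is APX-hard on $K$-stocked instances with equal budgets.*

*Proof.* Maximum independent set is APX-hard in cubic graphs [1]. Take a cubic graph with $n\ge4K$ vertices. Its independence number $a$ lies in $[n/4,n/2]$. We may assume that $a$ is known, by trying every value.

Each vertex is a bidder with budget 1. One special item has stock $a$, and every bidder bids 1 for one unit of it. Each edge is an item with stock $K$, on which its two endpoints bid $1/(3K)$ per unit for up to $K$ units.

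Give the special units to a maximum independent set, and each edge to an endpoint outside that set. This earns $a+n/2$.

Conversely, suppose that the special units go to a set $S$ spanning $e(S)$ edges. Then $|S|\le a$, and the revenue is at most $|S|+n/2-e(S)/3$. If the revenue is at least $(1-\epsilon)OPT$, then
$$(a-|S|)+e(S)/3\le\epsilon n .$$
Removing one endpoint of each edge inside $S$ leaves an independent set of size at least $a-3\epsilon n\ge(1-12\epsilon)a$. ∎

The integrality gap example of [11] is also $K$-stocked, once identical units are grouped into items. We recall it here. Take integers $a<n$. There are $n$ pairs of bidders, with budgets 1 and $a/n$ in each pair. Each pair has its own item with stock $n$, on which both members bid $1/n$. The richer member also bids 1 on a common item with stock $a$.

In the configuration LP, the richer member takes a common unit with probability $a/n$, and otherwise takes the whole stock of the pair's item. The poorer member takes $a$ random units of the pair's item. This has value $n+a$.

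In an integral solution, a pair pays at most $1+a/n$ if it receives a common unit, and at most 1 otherwise. The total is at most $n+a^2/n$. The ratio of the two values tends to $(1+\sqrt2)/2$ as $a/n\to\sqrt2-1$, and (a) holds for all items once $n$ is large.

## B Identical Bidders

When stocks are small, repetition among the bidders can take the place of repetition among the items. The proof combines the rounding of Shmoys and Tardos [15] with bin packing.

**Theorem 4.** *Suppose that all stocks are 1, and that the bidders are partitioned into classes of size at least $k\ge2$, whose members have the same bids and the same budget. For every $\epsilon>0$, expected revenue at least*
$$(1-\epsilon)\max\Big\{\frac78-\frac1{8k^2},\ 1-O\Big(\frac{\log k}k\Big)\Big\}\,OPT$$
*can be obtained in expected time polynomial in the input size and $1/\epsilon$.*

*Proof.* Solve the configuration LP within a factor $1-\epsilon$ [6]. In each bundle, give every item a *price* no greater than its bid, so that the prices sum to the payment for the bundle.

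For each class, sort the (bundle, item) pairs of its members by decreasing price. Cut them into buckets of LP weight 1, splitting pairs where necessary; the last bucket may be lighter. This is a fractional matching between buckets and items. As in [15], draw an integral matching with the same marginals.

Consider one class and scale its budget to 1. The bounds improve with the size of the class, so we denote its size by $k$. Let $W(t)$ be the weight of its pairs with price above $t$. The class receives $\lfloor W(t)\rfloor$ or $\lceil W(t)\rceil$ items with price above $t$. Their total price $X$, taken over all received items, therefore lies in an interval of length 1. Its mean is the LP value of the class, which is at most $k$. We distribute the items in the better of two ways.

*First method.* Give the items, in order of decreasing price, to a least loaded member. Since $W(1/2)\le k$, each item with price above $1/2$ goes to a member who holds nothing yet. So if some load exceeds 1, all loads lie in an interval $[v,v+1/2]$ with $v>1/2$.

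Put $\mu=X/k$. If $v\le1$, convexity bounds the average excess over the budget by $2(v-1/2)(\mu-v)$. If $v>1$, the average excess is $\mu-1$. In all cases it is at most
$$\psi(\mu)=\tfrac12\big((\mu-\tfrac12)^+\big)^2.$$

Let $\bar\mu=E[\mu]\le1$. If $\bar\mu<1/2$, then $\mu\le1$ always, and so $\psi(\mu)\le\mu/8$. Otherwise, since $Var[X]\le1/4$,
$$E[\psi(\mu)]\le\frac12\Big(\bar\mu-\frac12\Big)^2+\frac1{8k^2}\le\Big(\frac18+\frac1{8k^2}\Big)\bar\mu .$$
The last inequality holds at $\bar\mu=1/2$ and at $\bar\mu=1$, and hence between them by convexity. This gives the first bound.

*Second method.* Set aside the item from the first bucket. The item from any later bucket has price no greater than any pair of the preceding bucket, and can take the place of those pairs. Thus the LP bundles give a fractional packing of the remaining items into $k$ unit bins.

Hoberg and Rothvoss [9] show that items with a fractional (Gilmore–Gomory) packing into $k$ bins can be packed into $k+O(\log k)$ bins in expected polynomial time. Add one bin for the item set aside, and give the $k$ fullest bins to the members. They pay at least $kX/(k+O(\log k))$, which gives the second bound. ∎

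For $k=2$ the first bound is $27/32$, which gives factor 1.19.
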